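# Sharp Medium-Noise Thresholds for Detecting and Locating a Small Electromagnetic Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much medium noise can be tolerated when imaging a dielectric inclusion of small size $\rho$. The inclusion lies in an unknown real, isotropic permittivity fluctuation of amplitude $\sigma$, supported in a fixed ball. The data are full-aperture, fully polarimetric far fields at one frequency, accurate to a sufficiently high power of $\rho$. No Born approximation is made, and the thresholds refer to the worst fluctuation. The topological derivative can fail once $\sigma\gg\rho^3$. We prove that an inclusion of generic shape can be located up to $\sigma\approx\rho^{4/3}$ and detected up to $\sigma\approx\rho$. Both thresholds are $\rho^{3/2}$ for a non-spherical ellipsoid and $\rho^{5/2}$ for a ball. They are reached by explicit functionals that cancel the first one, two or three scattering orders of every isotropic medium. The exponents are optimal among all algorithms, even for smooth fluctuations and data accurate to any fixed power of $\rho$.

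## 1. Introduction

Topological derivative based imaging locates a small inclusion by inserting a trial inclusion at a search point and recording the decrease of a data misfit. Its stability and resolution were analyzed by Ammari et al. [1] for scalar waves and by Wahab [15] for the Maxwell equations. The analysis in [15] shows that the two kinds of noise behave differently. Measurement noise averages out over the illuminations. Medium noise, treated in the Born approximation, does not: it creates spots with the same shape as the true peak. An inclusion of volume $\rho^3$ is then sure to stand out only if the amplitude $\sigma$ of the fluctuations is much smaller than $\rho^3$. It is natural to ask whether this limit belongs to the functional or to the data.

Later work has exploited polarization. Borcea and Garnier [5] and Cassier and Guevara Vasquez [8] image small scatterers and their tensors in a known homogeneous background. Chen, Li and Liu [9] invert Born data for a tensor contrast and bound multiple scattering as a modeling error. In the opposite direction, Ammari et al. [2] cancel finitely many multipoles with layered coatings. Bonnet-Ben Dhia, Chesnel and Nazarov [4] use a fixed point argument to build acoustic perturbations that are invisible in finitely many directions. To our knowledge, the largest medium noise compatible with localization has not been determined for any shape.

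This article has three aims. The first is to construct functionals that are blind to the lowest scattering orders of the unknown medium. The second is to prove that they detect and locate the inclusion far beyond $\sigma=\rho^3$. The third is to prove that no algorithm does better in terms of powers of $\rho$, uniformly over the fluctuations. We work with nonmagnetic, lossless media and full far-field data. The answer, Theorem 2.7, depends on the symmetry of the inclusion. For a generic shape it is governed by a gyration tensor, which enters the data one order after the polarization tensor. Such an inclusion has a range of noise levels in which it can be detected but not located.

Several ingredients are classical. Radar uses circular polarization to reject isotropic scatterers [16]. In molecular optics, isotropic optical activity requires four isotropic centers [6] or two anisotropic ones [11]. Expansion in the Clausius–Mossotti variable goes back to Brown [7]. The anisotropy created by weak oscillations is the subject of small-amplitude homogenization [14], and our choice of amplitudes imitates Nash [13]. The new ingredients are kernels that read off the *position* while cancelling single and double scattering, and a construction that controls the first four scattering orders simultaneously.

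Section 2 formulates the problem and states the main theorem. Section 3 introduces the imaging functionals, and Section 4 proves their stability. Section 5 proves optimality. Section 6 summarizes the results and their limits. Two lemmas are proved in the appendices.

## 2. Mathematical formulation

### 2.1 Notation

Dot products are bilinear, $A:A'=\sum A_{ab}A'_{ab}$, and $[w]_\times v=w\times v$. The traceless symmetric part of a matrix $A$ is $\operatorname{dev}A$. We write $\langle\cdot\rangle$ for the mean over $\theta\in\mathbb S^2$, $\nabla_S$ for the surface gradient, and $\Pi_\theta=I-\theta\theta^T$. The sphere carries its normalized measure, and $\mathbb B_r=\{|x|<r\}$. For $x,y\in\mathbb R^3$ we always put
$$c=(x+y)/2,\qquad h=x-y .$$

### 2.2 Problem formulation

Choose units in which the background permittivity, permeability and wave number equal one. Let $\Omega$ be an open ball and $\Omega_0$ a smaller concentric closed ball. Fix a nonempty bounded open set $B$ and a constant $\epsilon_1>0$, $\epsilon_1\ne1$. The inclusion is $D=z+\rho B$ with $z\in\Omega_0$, or else $D=\emptyset$. The permittivity is
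$$\epsilon=1+(\epsilon_1-1)1_D+\gamma,\qquad \|\gamma\|_{L^\infty}\le\sigma=\rho^s,\quad s>0,$$
where $\gamma$ is real, supported in $\Omega$ and otherwise unknown.

The electric field solves $\nabla\times\nabla\times E=\epsilon E$. For the incident wave $p'e^{i\theta'\cdot x}$, $p'\perp\theta'$, the outgoing field in the direction $\theta$ is asymptotic to $e^{i|x|}(4\pi|x|)^{-1}F(\theta,\theta')p'$. We identify $F=F(D,\gamma)$ with an integral operator on tangential fields and use its Hilbert–Schmidt norm.

**Inverse problem.** *Given $F^{\rm obs}$ with $\|F^{\rm obs}-F(D,\gamma)\|\le\rho^\nu$, where $\nu>0$, decide whether $D$ is present and, if so, find $z$.*

**Definition 2.1.** The inclusion is *detectable* at $(s,\nu)$ if, for all small $\rho$, some function of $F^{\rm obs}$ correctly decides whether $D=\emptyset$. It is *locatable* if some function of $F^{\rm obs}$ returns $z$ with error $O(\rho^a)$ for some $a>0$. Both properties must hold uniformly over $z$, $\gamma$ and the measurement error. The functions may depend on $B,\epsilon_1,\rho,s,\nu$.

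### 2.3 Green's functions and transition operators

For a wave number $k\ge0$ and $h\neq0$, let
$$\Gamma_k(h)=(k^2I+\nabla\nabla^T)\frac{\cos k|h|}{4\pi|h|}
=\frac{\alpha_1(k^2|h|^2)|h|^2I+\alpha_2(k^2|h|^2)hh^T}{4\pi|h|^5}.\tag{2.1}$$
Here $\alpha_1,\alpha_2$ are entire, $\alpha_1(0)=-1$ and $\alpha_2(0)=3$. Let $\mathcal G_k$ be principal value convolution with $\Gamma_k$. On bounded sets it is bounded on $L^p$ for $1<p<\infty$, by Calderón–Zygmund theory, and $\mathcal G_k-\mathcal G_0=O(k^2)$. The operator $\mathcal G_0$ has the Fourier multiplier
$$\widehat\Gamma(\xi)=\tfrac13I-\xi\xi^T/|\xi|^2 .$$

Put $\beta=3(\epsilon-1)/(\epsilon+2)$ and define the real symmetric operators
$$T_{\beta,k}=\beta(1-\mathcal G_k\beta)^{-1},\qquad T^{(n)}_{\beta,k}=\beta(\mathcal G_k\beta)^{n-1}.$$
We omit $k$ when $k=1$, and write $T(E,E')=\int E\cdot TE'$.

Let $\beta_1=3(\epsilon_1-1)/(\epsilon_1+2)$. For a set $X$, abbreviate $T_{\beta_11_X,k}$ to $T_{X,k}$. Since $\beta_1^{-1}\notin[-2/3,1/3]$, the operator $T_{B,0}$ exists, with a bound independent of $B$. Dilation turns $T_D$ into $T_{B,\rho}=T_{B,0}+O(\rho^2)$. Hence $T_D$ is uniformly bounded on $L^2$.

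**Lemma 2.2.** *Write $\beta=\beta_11_D+\beta'$, so that $|\beta'|\le C\sigma$. For small $\rho$,*
$$T_\beta=T_D+(1+T_D\mathcal G)\,\beta'\big(1-(\mathcal G+\mathcal GT_D\mathcal G)\beta'\big)^{-1}(1+\mathcal GT_D).\tag{2.2}$$
*For every $\delta>0$ and all fields with $|E|,|E'|\le1$,*
$$T_\beta(E,E')=T_D(E,E')+\sum_{n\ge1}T^{(n)}_{\beta'}(E,E')+O(\sigma\rho^{3-\delta}).\tag{2.3}$$

*Proof.* Formula (2.2) follows from $(1-\mathcal G\beta_11_D)^{-1}=1+\mathcal GT_D$. Expand it into products of factors $\beta'$ and $T_D$ joined by $\mathcal G$. At most $2^{n+1}$ products have $n$ factors $\beta'$.

Consider one that also contains $T_D$. Estimate the part between its first and last $T_D$ in $L^2$. At each end use
$$\|1_D(\mathcal G\beta')^jE\|_2\le |D|^{1/2-1/p}(C_p\sigma)^j\|E\|_{L^p(\Omega)} .$$
The product is at most $(C\sigma)^n\rho^{3-6/p}$. Take $p$ large and sum over $n\geq1$. ∎

Let $\mathcal Hf(x)=\langle f(\theta)e^{i\theta\cdot x}\rangle$ for tangential $f$. The Lippmann–Schwinger equation for $P=(\epsilon-1)E$ reads
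$$P=\beta\big(E^{\rm inc}+\mathcal GP+\tfrac{i}{4\pi}\mathcal H\mathcal H^*P\big).$$
The operator $K=\mathcal H^*T_\beta\mathcal H$ is self-adjoint, so $1-\frac{i}{4\pi}K$ is invertible. The equation is therefore uniquely solvable, and
$$F=(1-\tfrac{i}{4\pi}K)^{-1}K,\qquad p\cdot K(\theta,\theta')p'=T_\beta(pe^{-i\theta\cdot x},p'e^{i\theta'\cdot x})\tag{2.4}$$
for $p\perp\theta$, $p'\perp\theta'$. By (2.3), $\|K\|\to0$. The correspondence between $F$ and $K$ is thus uniformly bi-Lipschitz.

### 2.4 Test kernels

A *test kernel* at wave number $k$ is a smooth real $3\times3$ matrix function satisfying $\Lambda(y,x)=\Lambda(x,y)^T$, whose columns solve $(\Delta_x+k^2)E=0$ and $\nabla_x\cdot E=0$. Unless stated otherwise, $k=1$. In the variables $(c,h)$, with repeated indices summed,
$$\begin{gathered}\Delta_h\Lambda=-(k^2+\tfrac14\Delta_c)\Lambda,\qquad \nabla_c\cdot\nabla_h\Lambda=0,\\
\partial_{h_a}\Lambda_{ab}=-\tfrac12\partial_{c_a}\Lambda_{ab},\qquad \partial_{h_b}\Lambda_{ab}=\tfrac12\partial_{c_b}\Lambda_{ab}.\end{gathered}\tag{2.5}$$
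The part even in $h$ is symmetric and the odd part is antisymmetric. We may therefore write
$$\Lambda=Z_\Lambda(c)+[W_\Lambda(c)h]_\times+O(|h|^2).\tag{2.6}$$

Define $T[\Lambda]$ by $T[E(x)E'(y)^T]=T(E,E')$, and extend it to smooth kernels by a cutoff and Fourier series. A bound for $T$ on bounded fields gives a bound for $T[\Lambda]$ in terms of $\|\Lambda\|_{C^4}$. By (2.4), the real and imaginary parts of the entries of $K$ are values of $T_\beta$ on test kernels.

**Lemma 2.3.** *An $O(3)$-invariant linear combination of the derivatives of order $n$ of a test kernel at $(c,c)$ equals a combination of the derivatives of order at most $n$ of $Z_\Lambda$ at $c$. The coefficients are polynomials in $k$.*

*Proof.* Invariant combinations are spanned by complete contractions of indices. In a contraction, each $h$-derivative is paired with an $h$-derivative, a $c$-derivative or a matrix index. In each case (2.5) removes it. ∎

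**Lemma 2.4.** *Let $\Lambda$ be a test kernel on $\mathbb R^3\times\mathbb R^3$ of polynomial growth, and let $\delta>0$. Then $T_\beta[\Lambda]$ and the values $K(\theta,\theta')$ can be computed from $F^{\rm obs}$ with error $O(\rho^{\nu-\delta})$.*

*Proof.* The Fourier transform of $\Lambda$, in the variables $(\xi,\xi')$, is annihilated by $|\xi|^2-1$ and $|\xi'|^2-1$. It is thus a distribution on $\mathbb S^2\times\mathbb S^2$, and it is tangential by the divergence conditions. So $T_\beta[\Lambda]$ is a fixed distribution, of some order $m$, applied to $K$.

Inverting (2.4) gives $K$ in $L^2$ with error $O(\rho^\nu)$. The true $K$ is uniformly bounded in every Sobolev norm. Truncation at spherical harmonic degree $\rho^{-\delta'}$, with $\delta'$ small, gives $K$ in $C^m$ with error $O(\rho^{\nu-\delta})$. ∎

### 2.5 Polarization and gyration tensors

Let $P_j=T_{B,0}e_j$. Equivalently, $P_j=(\epsilon_1-1)1_B\nabla v_j$, where $v_j$ solves the electrostatic transmission problem for $B$ with $v_j-x_j\to0$ at infinity. Define
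$$\mathbf Me_j=\int_BP_j\,dx,\qquad \mathbf g=2\operatorname{sym}\sum_{j=1}^3\int_B(e_j\times P_j)\,x^T dx .$$
Up to normalization, $\mathbf M$ is the polarization tensor of [3]. The *gyration tensor* $\mathbf g$ satisfies
$$\mathbf g:S=T_{B,0}\big[[Sh]_\times\big]\qquad\text{for symmetric }S .$$
It is translation invariant, and $\mathbf g(OB)=(\det O)\,O\mathbf g(B)O^T$ for $O\in O(3)$. Thus $\mathbf g=0$ if $B$ has a center of symmetry, and $\operatorname{tr}\mathbf g=0$ if $B$ has a mirror plane.

Let $\|\Lambda\|_r$ be the $C^{10}(\mathbb B_3\times\mathbb B_3)$ norm of $\Lambda(z+r\,\cdot,z+r\,\cdot)$. We use the same notation for functions of one point.

**Lemma 2.5.** *There is a linear form $\mathbf n$, depending only on $B$ and $\epsilon_1$, such that for $\rho^{1/2}\le r\le1$ and every test kernel,*
$$T_D[\Lambda]=\rho^3\,\mathbf M:Z_\Lambda(z)+\rho^4\big(\mathbf n(\nabla Z_\Lambda(z))+\mathbf g:W_\Lambda(z)\big)+O(\rho^5r^{-2})\|\Lambda\|_r .\tag{2.7}$$

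*Proof.* We have $T_D[\Lambda]=\rho^3T_{B,\rho}[\Lambda(z+\rho\,\cdot,z+\rho\,\cdot)]$. Insert $T_{B,\rho}=T_{B,0}+O(\rho^2)$ and expand $\Lambda$ to first order using (2.6). By (2.5), the antisymmetric part of $W_\Lambda$ is a linear function of $\nabla\cdot Z_\Lambda$. It is absorbed in $\mathbf n$. ∎

**Lemma 2.6.** *Among orientation-preserving $C^1$ embeddings $\Phi:\overline{\mathbb B}_1\to\mathbb R^3$, those for which $B=\Phi(\mathbb B_1)$ has $\operatorname{tr}\mathbf g\ne0$ form an open dense set.*

The proof is in Appendix B. This is the meaning of "generic" in this article.

### 2.6 Main result

**Theorem 2.7.** *Let $B$ belong to one of the following classes.*

| Class | Condition | $s_{\rm det}$ | $s_{\rm loc}$ | $\nu_0$ |
|---|---|---|---|---|
| I | $\operatorname{tr}\mathbf g\ne0$ (generic shapes) | $1$ | $4/3$ | $4$ |
| II | $\operatorname{tr}\mathbf g=0$, $\mathbf g\neq0$ | $4/3$ | $4/3$ | $4$ |
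| III | $\mathbf g=0$, $\operatorname{dev}\mathbf M\ne0$ (e.g. non-spherical ellipsoids) | $3/2$ | $3/2$ | $3$ |
| IV | $B=\mathbb B_1$ | $5/2$ | $5/2$ | $5$ |

1. *If $\nu>\nu_0$, the inclusion is detectable for $s>s_{\rm det}$ and locatable for $s>s_{\rm loc}$.*
2. *For every $\nu$, it is not detectable for $s<s_{\rm det}$ and not locatable for $s<s_{\rm loc}$. This remains true if $\gamma$ is required to be smooth with $\|\gamma\|_{C^m}\le\rho^s$, for any fixed $m$.*

## 3. Imaging framework

We first recall what limits the topological derivative. For the $L^2$ misfit and a spherical trial inclusion at $y$, it is a constant multiple of the real inner product of $F$ with $\Pi_\theta\Pi_{\theta'}e^{i(\theta'-\theta)\cdot y}$. Put $J(h)=\langle\Pi_\theta e^{i\theta\cdot h}\rangle$. By (2.3), (2.4) and (2.7), this inner product equals
$$\rho^3\operatorname{tr}(J\mathbf MJ)(z-y)+\int\gamma(x)\,(J:J)(x-y)\,dx+o(\rho^3+\sigma).$$
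These are the peak and the speckle found in [15]. If $s<3$ and $\gamma$ equals $\pm\sigma$ on a small fixed ball and vanishes elsewhere, the extremum lies near that ball, wherever $z$ is.

We now construct kernels that remove the speckle and its next corrections. For a real symmetric matrix $S$, set
$$\psi_S(h)=-\tfrac12\big\langle(15\,\theta\cdot S\theta-3\operatorname{tr}S)\cos\theta\cdot h\big\rangle,\qquad \Lambda^S=[\nabla\psi_S(h)]_\times .\tag{3.1}$$
In particular, $\psi_I=-3\sin|h|/|h|$. For a real odd polynomial $Y$ on $\mathbb S^2$, set
$$V(h)=h\times\nabla\langle Y(\theta)\sin\theta\cdot h\rangle,\qquad
\Lambda^Y=\big[\nabla_h\big(c\cdot\nabla\times V(h)\big)\big]_\times-\operatorname{sym}\nabla V(h).\tag{3.2}$$

**Theorem 3.1.** *The functions $\Lambda^S$ and $\Lambda^Y$ are test kernels that vanish on the diagonal, with*
$$W_{\Lambda^S}=S,\qquad W_{\Lambda^Y}(c)=\big\langle(c\cdot\nabla_SY)\,\theta\theta^T\big\rangle .\tag{3.3}$$
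*For every bounded, compactly supported scalar function $\beta$,*
$$T^{(n)}_\beta[\Lambda^S]=T^{(n)}_\beta[\Lambda^Y]=0\quad(n=1,2),\qquad T^{(3)}_\beta[\Lambda^I]=0 .$$

*Proof.* The function $\psi_S$ is an even solution of the Helmholtz equation, and $[\nabla\psi]_\times$ is divergence free for any $\psi$. Also $\nabla\nabla^T\psi_S(0)=S$, because $\langle(\theta\cdot S\theta)\theta\theta^T\rangle=(2S+(\operatorname{tr}S)I)/15$. This proves the first assertions for $\Lambda^S$.

The field $V$ is odd and satisfies $(\Delta+1)V=0$, $\nabla\cdot V=0$ and $h\cdot V=0$. Oddness gives $\Lambda^Y(y,x)=\Lambda^Y(x,y)^T$. Since
$$\nabla_c\cdot\nabla_h\Lambda^Y=[\nabla(\nabla\cdot\nabla\times V)]_\times=0,$$
the kernel solves the Helmholtz equation in $x$. With $\nabla_x=\nabla_h+\frac12\nabla_c$, the two terms of $\Lambda^Y$ have divergences $-\frac12\nabla\times\nabla\times V=-\frac12V$ and $-\frac12\Delta V=\frac12V$. These cancel.

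The matrix $\nabla V(0)$ is antisymmetric and $\nabla\times V$ is even, so $Z_{\Lambda^Y}=0$. Integration by parts on the sphere gives $V=\langle\theta\times\nabla_SY\,\sin\theta\cdot h\rangle$. Hence $\nabla\times V=-\langle\nabla_SY\cos\theta\cdot h\rangle$, which yields (3.3).

The first order term is $\int\beta\operatorname{tr}Z_\Lambda=0$. For the other terms, replace $\Gamma_1$ by $1_{|h|>\tau}\Gamma_1$. The truncated operators are uniformly bounded and converge strongly as $\tau\to0$, so it suffices to show that the integrands vanish.

Both kernels satisfy $\operatorname{tr}\Lambda=0$ and $h\cdot\Lambda h=0$. For $\Lambda^Y$ this uses
$$h\cdot(\nabla V)h=(h\cdot\nabla)(h\cdot V)-h\cdot V=0 .$$
By (2.1), the second order integrand $\Lambda:\Gamma_1(h)$ is zero.

At third order the integrand contains $\Lambda^I:\Gamma_1(u)\Gamma_1(v)$ with $u+v=h$. The antisymmetric part of $\Gamma_1(u)\Gamma_1(v)$ is a multiple of $[u\times v]_\times$, while $\Lambda^I$ is a multiple of $[u+v]_\times$. Their contraction is zero. ∎

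## 4. Stability with respect to medium and measurement noises

This section proves Theorem 2.7(1).

**Nota Bene.** We write $\widetilde T$ for values of $T_\beta$ computed from the data by Lemma 2.4. We put $\eta=\sigma\rho^{3-\delta}+\rho^{\nu-\delta}$, with $\delta>0$ as small as needed. If $D=\emptyset$, the expansions below hold without their leading terms.

### 4.1 Inclusions with nonzero gyration tensor

Since $\Lambda^I=[h]_\times+O(|h|^3)$ and $T_{B,\rho}=T_{B,0}+O(\rho^2)$,
$$T_D[\Lambda^I]=\rho^4\operatorname{tr}\mathbf g+O(\rho^6),\tag{4.1}$$
and this number does not depend on $z$. Lemmas 2.2 and 2.5 and Theorem 3.1 give
$$\begin{aligned}
\widetilde T[\Lambda^I]&=\rho^4\operatorname{tr}\mathbf g+O(\rho^6+\sigma^4+\eta),\\
\widetilde T[\Lambda^S]&=\rho^4\,\mathbf g:S+O(\rho^5+\sigma^3+\eta),\\
\widetilde T[\Lambda^Y]&=\rho^4\big\langle(\theta\cdot\mathbf g\theta)\,z\cdot\nabla_SY\big\rangle+O(\rho^5+\sigma^3+\eta).
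\end{aligned}\tag{4.2}$$
Let $\nu>4$. The first line detects class I when $s>1$. The second, with $S=\mathbf g$, detects class II when $s>4/3$.

To locate the inclusion, take
$$Y_i(\theta)=-\operatorname{div}_S\big((\theta\cdot\mathbf g\theta)\Pi_\theta e_i\big)=4(\theta\cdot\mathbf g\theta)\theta_i-2(\mathbf g\theta)_i,\qquad i=1,2,3 .$$
These functions are linearly independent when $\mathbf g\ne0$. Indeed, a relation $\sum w_iY_i=0$ with $w\neq0$ gives the identity of cubic forms
$$|\theta|^2\,(w\cdot\mathbf g\theta)=2(\theta\cdot\mathbf g\theta)(w\cdot\theta).$$
As $|\theta|^2$ is irreducible, $\mathbf g$ is a multiple of $I$. The identity then forces $\mathbf g=0$.

Define $\tilde z$ by the invertible system
$$\rho^4\sum_j\langle Y_iY_j\rangle\,\tilde z_j=\widetilde T[\Lambda^{Y_i}],\qquad i=1,2,3 .$$
Integrating by parts in the last line of (4.2), we obtain
$$|\tilde z-z|\le C\big(\rho+(\sigma^3+\eta)\rho^{-4}\big).$$
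This is bounded by a positive power of $\rho$ when $s>4/3$ and $\nu>4$.

### 4.2 Anisotropic inclusions

Let $p_\theta$ be a unit circular polarization, $\theta\times p_\theta=-ip_\theta$, and let $E_\theta=p_\theta e^{i\theta\cdot x}$. Since $E_\theta\cdot E_\theta=0$, single scattering by the medium drops out:
$$d(\theta):=\widetilde T(E_\theta,E_\theta)=\rho^3f(\theta)e^{2i\theta\cdot z}+O(\rho^4+\sigma^2+\eta),\qquad f=p_\theta\cdot\mathbf Mp_\theta .$$
The function $f$ is nonzero exactly when $\operatorname{dev}\mathbf M\neq0$, which we now assume. Let $\mathcal V\subset L^2(\mathbb S^2)$ consist of the functions $p_\theta\cdot Ap_\theta$ with $A\in\mathbb C^{3\times3}$. Define the image
$$\mathcal I(y)=\big\|\operatorname{Proj}_{\mathcal V}\big(d(\theta)e^{-2i\theta\cdot y}\big)\big\|.$$

For real $w\ne0$, neither $fe^{2i\theta\cdot w}$ nor $(\theta\cdot w)f$ lies in $\mathcal V$. To see this, note that $\theta\mapsto[p_\theta]$ parametrizes the conic $\{p\cdot p=0\}\subset\mathbb{CP}^2$. A quotient of two elements of $\mathcal V$ is meromorphic on this compact Riemann surface, so it is constant if it is bounded.

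By compactness and a first order expansion at $w=0$, we get $\operatorname{dist}(fe^{2i\theta\cdot w},\mathcal V)\ge C^{-1}|w|$ for bounded $w$. The projection of $fe^{2i\theta\cdot w}$ thus has norm at most $\|f\|-C^{-1}|w|^2$, with equality at $w=0$. Every maximizer $\tilde z$ of $\mathcal I$ on $\Omega_0$ therefore satisfies
$$|\tilde z-z|^2\le C\big(\rho+(\sigma^2+\eta)\rho^{-3}\big).$$
For $s>3/2$ and $\nu>3$ this locates the inclusion, and $\|d\|$ detects it.

### 4.3 Spherical inclusions

Let $B=\mathbb B_1$. Take plane waves $E=pe^{i\theta\cdot x}$ and $E'=p'e^{i\theta'\cdot x}$ with $p\cdot p'=0$, so that single scattering again drops out.

By symmetry, $T_{B,\rho}(p,p')=0$. On $B$, the operator $T_{B,0}$ multiplies constant fields by $\beta_1$. It multiplies the field $Ax$ by $\epsilon_1-1$ if $A$ is antisymmetric, and by $5(\epsilon_1-1)/(2\epsilon_1+3)$ if $A$ is symmetric and traceless. The leading contribution thus comes from the linear terms of both waves. Using $\int_Bxx^T=\frac{4\pi}{15}I$, we find
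$$\widetilde T(E,E')=\frac{4\pi}{15}\frac{(\epsilon_1-1)^2}{2\epsilon_1+3}\,\rho^5(p\cdot\theta')(p'\cdot\theta)\,e^{i(\theta+\theta')\cdot z}+O(\rho^6+\sigma^2+\eta).$$

For $\theta\ne\pm\theta'$, let $n$ be a unit normal to both. The choice $p=n+n\times\theta$, $p'=n\times\theta'-(\theta\cdot\theta')n$ has $p\cdot p'=0$ and a nonzero leading coefficient. Choose three pairs whose sums $\theta+\theta'$ are independent and satisfy $|(\theta+\theta')\cdot z|<\pi/2$ on $\Omega_0$. For $s>5/2$ and $\nu>5$, the moduli detect the inclusion and the phases locate it. This completes the proof of Theorem 2.7(1).

## 5. Optimality of the thresholds

A fluctuation of amplitude $\sigma$ can imitate an isotropic response of size $\sigma$ and an anisotropic one of size $\sigma^2$. We show that, to any finite multipole order, it can also imitate every response of size $\sigma^3$ that vanishes on $\Lambda^I$. The remaining direction is reached at size $\sigma^4$.

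### 5.1 Prescribing the static scattering orders

Let $U=\{1/2<|x|<1\}$ and fix an integer $L\geq2$. Let $\mathcal P$ be the real polynomials on $\mathbb R^3$ of degree at most $L$. Let $\mathcal Y$ be the real even polynomials in $h$ of degree at most $L+2$ with mean zero on every sphere $|h|=\text{const}$. Let $\mathcal Q$ be the span of the products $p(c)H(h)$ with $p\in\mathcal P$ and $H\in\mathcal Y$. Put
$$Q_b[P]=\text{p.v.}\iint b(x)b(y)\frac{P(c,h)}{4\pi|h|^5}\,dx\,dy .$$
This is continuous in $b\in L^2(U)$ for $P\in\mathcal Q$, and also for $P=p(c)|h|^{2j}$ with $j\ge2$.

Let $\mathcal S$ be a finite-dimensional space of polynomial test kernels at $k=0$ that contains $[h]_\times$. The proof of Theorem 3.1 shows that $T^{(3)}_{b,0}$ vanishes on $[h]_\times$. It is thus a functional on $\mathcal S'=\mathcal S/\mathbb R[h]_\times$. Fix norms on all these spaces.

**Lemma 5.1.** *Let $\mathcal W\subset C^\infty(U)$ be finite-dimensional and let $\tau>0$. There is a continuous map $(t_2,t_3,t_4)\mapsto b\in C_c^\infty(U;\mathbb R)\cap\mathcal W^\perp$, defined on the product of the closed unit balls of $\mathcal Q^*$, $(\mathcal S')^*$ and $\mathbb R$, and there are linear automorphisms $N_2,N_3,N_4$ of these spaces, such that*
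$$|N_2Q_b-t_2|+|N_3T^{(3)}_{b,0}-t_3|+\big|N_4T^{(4)}_{b,0}\big[[h]_\times\big]-t_4\big|\le\tau,$$
$$\big|Q_b[p(c)|h|^{2j}]\big|\le\tau|p|\qquad(p\in\mathcal P,\ 4\le2j\le L+2).$$
*Moreover, $N_2$ fixes every functional that depends only on the part of $P$ quadratic in $h$.*

The proof is in Appendix A.

### 5.2 Synthesis of a prescribed response

Translate $z$ to the origin. Let $r=\rho^\delta$ with $0<\delta\le1/2$, and let $\sigma=\rho^s$ with $0<s\le3$.

**Theorem 5.2.** *Assume that $D=\emptyset$, or that $\rho^3=o(\sigma^2r^3)$, or that $B=\mathbb B_1$ and $\rho^3=o(\sigma r^3)$. Let*
$$\ell[\Lambda]=a_1[\operatorname{tr}Z_\Lambda]+a_2[Z_\Lambda]+a_3[\Lambda],$$
*where $a_n$ is a real linear functional of norm $o(\sigma^nr^3)$ with respect to $\|\cdot\|_r$. Assume also that $\ell[\Lambda^I]=o(\sigma^4r^4)$.*

*Then, for every integer $d\ge2$ and all small $\rho$, there is a real $\beta\in C_c^\infty(rU)$ with $|\partial^\alpha\beta|\le C_\alpha\sigma r^{-|\alpha|}$ such that*
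$$\big|(T_{\beta_11_D+\beta}-T_D-\ell)[\Lambda]\big|\le Cr^d\|\Lambda\|_{C^{d+10}(\mathbb B_{3r}\times\mathbb B_{3r})}\tag{5.1}$$
*for all test kernels on $\mathbb B_{3r}\times\mathbb B_{3r}$.*

*Proof.* **Step 1: reduction to finitely many equations.** Consider germs of test kernels at $(0,0)$. Their leading homogeneous terms are polynomial test kernels at $k=0$. Let $\mathcal S$ be the span of those of degree less than $d$. Choose germs $\Lambda_1=\Lambda^I,\Lambda_2,\dots$ whose leading terms $\Lambda_j^0$, of degrees $d_j<d$, form a basis of $\mathcal S$.

Every $\Lambda$ can be written as $\sum c_j\Lambda_j+\Lambda'$, where the $c_j$ are controlled by $\|\Lambda\|_{C^d}$ and $\Lambda'$ vanishes to order $d$. Then $\|\Lambda'\|_r\le Cr^d\|\Lambda\|_{C^{d+10}}$. It therefore suffices to make the left side of (5.1) vanish on each $\Lambda_j$.

Dilate by $1/r$ and divide all functionals by $r^3$, keeping their names. The wave number becomes $r$, the inclusion has size $\varrho=\rho/r\le r$, and $a_n=o(\sigma^n)$. Put
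$$\Lambda_j^r=r^{-d_j}\Lambda_j(r\,\cdot,r\,\cdot),\qquad \mathcal E_j=(T_{\beta_11_D+\beta,r}-T_{D,r}-\ell)[\Lambda_j^r].$$
Then $\Lambda_j^r\to\Lambda_j^0$ smoothly and $\ell[\Lambda^r_1]=o(\sigma^4)$. We must solve $\mathcal E_j=0$ for all $j$.

Fix $L$ with $r^{L-d}\le\rho^{13}$. Replacing $\Lambda_j^r$ by its Taylor polynomial of degree $L$ then costs $o(\sigma^4)$.

**Step 2: choice of the medium.** Let $\mathcal W'$ be spanned by the products of elements of $\mathcal P$ with entries of $\partial_k^i\partial_x^\alpha\Gamma_k(x)|_{k=0}$, where $i+|\alpha|\le L$. Its elements are polynomials divided by an odd power of $|x|$, so $\mathcal W'\cap\mathcal P=\{0\}$.

Take $b=b(t_2,t_3,t_4)$ from Lemma 5.1, with $\mathcal W=\mathcal P\oplus\mathcal W'$ and $\tau$ to be chosen. For $t_1$ in the unit ball of $\mathcal P^*$, set $\beta=\sigma b+b'$. Here $b'$ is the combination of fixed functions in $C_c^\infty(U)$, dual to a basis of $\mathcal W$, for which
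$$\int\beta p=a_1[p]+\sigma^2t_1[p]\quad(p\in\mathcal P),\qquad\int\beta w=0\quad(w\in\mathcal W').\tag{5.2}$$
Thus $\beta/\sigma=b+o(1)$ in $C^\infty$. All estimates below are uniform in $t=(t_1,\dots,t_4)$.

**Step 3: interaction with the inclusion.** Consider the products in (2.2) that contain both $\beta$ and $T_{D,r}$.

On $\Lambda_j^r$, the product $\beta\mathcal G_rT_{D,r}$ and its transpose have the form $\int\beta f$. Expand $\Lambda_j^r$ to degree $L$, and expand $\Gamma_r(x-y)$ to degree $L$ in $(r,y)$. Since $|y|\le Cr$ on $D$, the function $f$ is within $o(\sigma^4)$ of $\mathcal W'$. By (5.2), these two products are $o(\sigma^4)$.

Both $\|1_D\mathcal G_r1_U\|$ and $|D|^{1/2}$ are $O(\varrho^{3/2})$. The remaining products therefore sum to $O(\sigma^2\varrho^3+\sigma\varrho^6)$. This is $o(\sigma^3)$ under either hypothesis on $D$, and $o(\sigma^4)$ if $\varrho^3=o(\sigma^2)$.

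For the ball and $j=1$, we use symmetry instead. The terms of (2.2) of degrees one and two in $\beta$ have the forms $\int\beta(x)\kappa_1(x)$ and $\text{p.v.}\iint\beta(x)\beta(y)\kappa_2(x,y)$. Under $O\in O(3)$, the functions $\kappa_1,\kappa_2$ are multiplied by $\det O$. Some reflection fixes both $x$ and $y$, so both functions vanish. The other mixed terms are $O(\sigma^3\varrho^3)=o(\sigma^4)$.

In all cases the interaction contributes $o(\sigma^3)$ to each $\mathcal E_j$, and $o(\sigma^4)$ to $\mathcal E_1$.

**Step 4: the first two orders.** For $\Lambda=\Lambda_j^r$, we have $T^{(2)}_{\beta,r}[\Lambda]=Q_\beta[P]$, where
$$P=\alpha_1(r^2|h|^2)|h|^2\operatorname{tr}\Lambda+\alpha_2(r^2|h|^2)\,h\cdot\Lambda h .$$
This function is even in $h$. Its part quadratic in $h$ is $3h\cdot(\operatorname{dev}Z_\Lambda(c))h$, which has zero spherical means. Truncating $P$ at total degree $L+2$ costs $o(\sigma^4)$.

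Let $Z_j$ be the Taylor polynomial of degree $L$ of $Z_\Lambda$. Split the truncation of $P$ into its spherical mean in $h$ and a remainder $P_j\in\mathcal Q$. In the mean, the coefficient of $|h|^{2i}$ is an invariant combination of $h$-derivatives of $\Lambda$ of order at most $2i-2$. By Lemma 2.3, the mean equals $\mathcal R_rZ_j$ for a linear map $\mathcal R_r$ on symmetric matrix polynomials of degree at most $L$. This map is independent of $j$ and bounded uniformly in $r$. Its values are sums of terms $p(c)|h|^{2i}$ with $i\ge2$.

For $P\in\mathcal Q$, write its part quadratic in $h$ as $3h\cdot Z^P(c)h$, with $Z^P$ symmetric and traceless. Define
$$e[Z]=\sigma^{-2}\big(Q_\beta[\mathcal R_rZ]-a_2[Z]\big),$$
$$\Psi_1[p]=t_1[p]+e[pI/3],\qquad\Psi_2[P]=\sigma^{-2}Q_\beta[P]+e[Z^P].$$
Since $Z^{P_j}=\operatorname{dev}Z_j$, equation (5.2) gives
$$(T^{(1)}_{\beta,r}+T^{(2)}_{\beta,r})[\Lambda]-a_1[\operatorname{tr}Z_\Lambda]-a_2[Z_\Lambda]=\sigma^2\big(\Psi_1[\operatorname{tr}Z_j]+\Psi_2[P_j]\big)+o(\sigma^4).\tag{5.3}$$
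Lemma 5.1 gives $|e|\le C\tau+o(1)$, with $C$ independent of $\tau$.

**Step 5: fixed point.** Define $\Psi_3\in(\mathcal S')^*$ and $\Psi_4\in\mathbb R$ by
$$\Psi_3[\Lambda_j^0]=\sigma^{-3}\big(\mathcal E_j-\sigma^2\Psi_1[\operatorname{tr}Z_j]-\sigma^2\Psi_2[P_j]\big)\quad(j\ge2),\qquad\Psi_4=\sigma^{-4}\mathcal E_1 .$$
Step 3 and (5.3) give $\Psi_3=T^{(3)}_{b,0}+o(1)$. By Theorem 3.1, the first three orders vanish exactly on $\Lambda_1^r$. Hence $\Psi_4=T^{(4)}_{b,0}[[h]_\times]+o(1)$.

Recall that $N_2$ fixes the functional $P\mapsto e[Z^P]$. The continuous map $\Psi=(\Psi_1,N_2\Psi_2,N_3\Psi_3,N_4\Psi_4)$ therefore satisfies
$$|\Psi(t)-t|\le C\tau+o(1).$$
Fix $\tau$ small, and then take $\rho$ small. The map $t\mapsto t-\Psi(t)$ sends the product of the unit balls into itself. Brouwer's theorem gives a zero of $\Psi$, and at this zero every $\mathcal E_j$ vanishes. ∎

### 5.3 Indistinguishable media

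**Theorem 5.3.** *Fix $m$ and $N$, and let $D=z+\rho B$, $D'=z'+\rho B$ with $z,z'\in\Omega_0$. In each case below, for all small $\rho$, there are real $\gamma,\gamma'\in C_c^\infty(\Omega)$ of $C^m$ norm at most $\rho^s$ with the stated property.*

1. *If $B$ is in one of the classes I–IV and $s<s_{\rm det}$, then $\|F(D,\gamma)\|\le\rho^N$.*
2. *If $B$ is arbitrary, $s<4/3$, $a>0$ is fixed and $|z-z'|\le\rho^a$, then $\|F(D,\gamma)-F(D',0)\|\le\rho^N$.*
3. *If $B$ is arbitrary, $s<4/3$, $N<8$ and $z\ne z'$ are fixed, then $\|F(D,\gamma)-F(D',\gamma')\|\le\rho^N$.*

*Proof.* We apply Theorem 5.2 with $\sigma=\rho^{s'}$, where $s'$ lies strictly between $s$ and the relevant threshold. We take $\delta$ small and then $d$ large. The support of $\beta$ does not meet $D$, and $\gamma=\beta/(1-\beta/3)$ has $C^m$ norm at most $C\rho^{s'-m\delta}\le\rho^s$. By (2.4), it suffices to compare transition operators on plane waves. Fixed powers of $r$ are harmless in the hypotheses of Theorem 5.2, since the inequalities between exponents are strict.

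(1) Take $\ell=-T_D$. For classes I–III, use (2.7) with $a_1=0$, and put the terms containing $\mathbf M$ and $\mathbf n$ into $a_2$. The value $\ell[\Lambda^I]$ is given by (4.1).

For the ball, expand $\Lambda$ to degree four inside the $O(3)$-invariant functional $T_D$. The degree zero term is a multiple of $\operatorname{tr}Z_\Lambda(z)$ and defines $a_1$. The odd degrees vanish. By Lemma 2.3, degrees two and four depend only on $Z_\Lambda$, and they define $a_2$.

Up to fixed powers of $r$, the resulting bounds are as follows.

| Class | $a_1$ | $a_2$ | $a_3$ | $\ell[\Lambda^I]$ |
|---|---|---|---|---|
| I | $0$ | $\rho^3$ | $\rho^4$ | $\rho^4$ |
| II | $0$ | $\rho^3$ | $\rho^4$ | $\rho^6$ |
| III | $0$ | $\rho^3$ | $\rho^5$ | $\rho^6$ |
| IV | $\rho^3$ | $\rho^5$ | $\rho^8$ | $0$ |

For $s'<s_{\rm det}$, the four columns are smaller than $\sigma,\sigma^2,\sigma^3,\sigma^4$, respectively, by a positive power of $\rho$. The hypothesis on $D$ also holds.

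(2) Take $\delta\le a$ and $\ell=T_{D'}-T_D$. Put $a_1=0$ and $a_2[Z]=\rho^3\mathbf M:(Z(z')-Z(z))$. Then $a_3=O(\rho^4/r)$, and $\ell[\Lambda^I]=0$ by translation invariance. Theorem 5.2 applies because $s'<4/3$.

(3) Let $\chi=T_D[\Lambda^I]=T_{D'}[\Lambda^I]=O(\rho^4)$. Put $X_y[\Lambda]=\frac13\operatorname{tr}W_\Lambda(y)$, so that $X_y[\Lambda^I]=1$ for all $y$. We make both media imitate $\chi X_{z_*}$, where $z_*=(z+z')/2$.

Let $y(t)=z+t(z_*-z)$ and $\dot X_t=\frac{d}{dt}X_{y(t)}$. Use a composite Gauss rule of fixed high order with $n\approx r^{-1/2}$ panels. On plane waves it gives
$$X_{z_*}=X_z+\sum_jw_j\dot X_{t_j}+O(\rho^8).$$
The points $z$ and $y(t_j)$ are separated by at least $1/(Cn)$.

Apply Theorem 5.2 at $z$ with $\ell=\chi X_z-T_D$. Apply it at each $y(t_j)$, without inclusion, with $\ell=\chi w_j\dot X_{t_j}$. All these functionals vanish on $\Lambda^I$. Let $T_j$ be the transition operators of the resulting cells, and let $\|E\|_j$ be the supremum on the concentric ball of radius $1/(4Cn)$.

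Take solutions $E,E'$ of the background equation on this ball. For large $d$, (5.1) and interior estimates show that $T_j(E,E')$ differs from its target by $O(\rho^9)\|E\|_j\|E'\|_j$. In particular,
$$|T_j(E,E')|\le C\rho^4n^2\|E\|_j\|E'\|_j .$$

The transition operator of the whole medium is the sum of all products $T_{j_1}\mathcal GT_{j_2}\cdots$ with consecutive indices distinct. The series converges in norm, because there are $O(n)$ cells, $\mathcal G$ has norm $O(r^3n^3)$ between two of them, and $r^3n^4\to0$. Applying the last bound to the columns of $\Gamma_1(x-\cdot)$ gives $\|\mathcal GT_jE\|_i\le C\rho^4n^5\|E\|_j$ for $i\ne j$. The products with two or more factors thus sum to $O(\rho^8n^9)$ on plane waves.

The medium therefore imitates $\chi X_{z_*}$ up to $O(\rho^{8-5\delta})$. The same construction works from $z'$. ∎

*Proof of Theorem 2.7(2).* Take $N\ge\nu$. If $s<s_{\rm det}$, Theorem 5.3(1) shows that $F^{\rm obs}=0$ is compatible with the empty medium and with an inclusion at any point of $\Omega_0$. This excludes detection and localization.

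It remains to exclude localization in class I for $s<4/3$. An error bound $O(\rho^a)$ would contradict Theorem 5.3(2), applied to two points at distance $\rho^{a/2}$. ∎

## 6. Conclusions

For the four classes of shapes considered, the condition $\sigma\ll\rho^3$ is a limitation of the topological derivative and not of sufficiently accurate polarimetric data. The true thresholds are set by the order at which an isotropic medium can imitate each feature of the inclusion. Anisotropy is imitated at second order, traceless gyration at third order, and the trace of the gyration tensor at fourth order.

The positive results apply to every realization of a random medium with $|\gamma|\le\sigma$ supported in $\Omega$. The negative results use designed fluctuations and data with polynomially small errors. They do not give thresholds for a prescribed probability law or for exact data. In class I with $1\le s<4/3$, positions a fixed distance apart are shown to be indistinguishable only for $\nu<8$. For larger $\nu$ we exclude every accuracy $O(\rho^a)$.

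We have not treated the critical exponents themselves, limited apertures, or shapes other than the ball for which $\mathbf g=0$ and $\mathbf M$ is scalar.

## Appendix A. Proof of Lemma 5.1

We take
$$b(x)=\sum_{q\in\mathcal K}b_q(x)e^{i\lambda q\cdot x},\qquad b_{-q}=\overline{b_q}\in C_c^\infty(U),$$
with $\lambda$ large. The finite set $\mathcal K$ consists of pairs $\pm q$, and of triples $(q_1,q_2,q_3)$ with sum zero together with their negatives. After an arbitrarily small perturbation, all frequencies are distinct and nonzero. We may also assume that these triples are the only sums of three frequencies that vanish, repetitions allowed.

We repeatedly use
$$\mathcal G_0(e^{i\lambda q\cdot x}u)=e^{i\lambda q\cdot x}\,\widehat\Gamma(q-i\nabla/\lambda)u,\qquad q\ne0 .\tag{A.1}$$
For $u\in C_c^\infty$, Taylor's formula expands the right side in $L^2$ to any order in $1/\lambda$. The coefficient of $\lambda^{-j}$ is a differential operator of order $j$. All limits below are uniform for amplitudes in bounded subsets of $C_c^\infty(U)$. Fix a ball $U'\Subset U$.

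### A.1 The quadratic term

Let $H$ be an even homogeneous polynomial of degree $m+2$, with mean zero if $m=0$. Away from the origin, the Fourier transform $s_H$ of $H/(4\pi|h|^5)$ is smooth, real, even and homogeneous of degree $-m$. Expanding $p(c)$ into products of monomials in $x$ and $y$ and using Parseval's formula gives
$$\lambda^mQ_b[pH]\to\int p(x)\sum_q|b_q(x)|^2s_H(q)\,dx.\tag{A.2}$$
In particular, $Q_b[p|h|^{2j}]\to0$ for $j\ge2$.

Define $s(q)\in\mathcal Y^*$ by $s(q)[H]=s_H(q)$. For $H\in\mathcal Y$, the function $s_H$ has mean zero on spheres. If it is nonnegative, it therefore vanishes away from the origin. Then $H/|h|^5$ is a polynomial, which forces $H=0$.

So the vectors $s(q)$ lie in no closed half-space through the origin. Hence there are finitely many frequencies $q^j$ and weights $w_j>0$ such that
$$\text{the }s(q^j)\text{ span }\mathcal Y^*,\qquad\sum_jw_js(q^j)=0.\tag{A.3}$$
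This property persists, with new weights, under small changes of the $q^j$.

### A.2 The cubic term

Filter $\mathcal S'$ by the order to which a representative vanishes on the diagonal, and choose an adapted basis. Its representatives have the form
$$\Lambda_i=\Theta_i(c;h)+O(|h|^{m_i+1}),$$
with $\Theta_i$ homogeneous of degree $m_i$ in $h$. No nontrivial combination of the $\Theta_i$ of a given degree is zero or a constant multiple of $[h]_\times$.

Apply (A.1) twice to $b\,\mathcal G_0b\,\mathcal G_0b$. Terms with nonzero total frequency contribute $O(\lambda^{-\infty})$. A differential operator of order less than $m_i$ annihilates $\Lambda_i$ on the diagonal, and at order $m_i$ only its principal part contributes. Therefore
$$\lambda^{m_i}T^{(3)}_{b,0}[\Lambda_i]\to\sum_{\rm triples}2\operatorname{Re}\int b_{q_1}b_{q_2}b_{q_3}\,\omega_{\Theta_i}(x;q_1,q_2,q_3)\,dx,\tag{A.4}$$
where, for $\Theta$ of degree $m$,
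$$\omega_\Theta=i^m\sum_{j\ne l}\Theta(x;\partial_\xi):\big[\widehat\Gamma(\xi-q_l)\widehat\Gamma(\xi+q_j)\big]\Big|_{\xi=0}.$$

We claim that the $\omega_{\Theta_i}$ are linearly independent over $\mathbb R$, as functions of $x\in U'$ and of the triple. Different degrees are separated by homogeneity. So let $\Theta$ be a combination of a single degree $m$ with $\omega_\Theta=0$, and fix $x$. By (2.5), $\Theta$ is harmonic and divergence free in $h$. Also $\Theta(-h)=\Theta(h)^T$.

*Case $m=0$.* Collinear triples give $\Theta:\widehat\Gamma(n)^2=0$ for all unit vectors $n$. This says $n\cdot\Theta n=-\frac13\operatorname{tr}\Theta$, so $\Theta=0$.

*Reduction for $m\ge1$.* Take the triple $(\varepsilon q,n,-n-\varepsilon q)$, multiply by $\varepsilon^m$ and let $\varepsilon\to0$. Only the terms in which all derivatives fall on $\widehat\Gamma(\xi\pm\varepsilon q)$ survive. There are four of them, and they are equal by the symmetry of $\Theta$. Thus
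$$\widehat\Gamma(n):\big(\Theta(\partial)\widehat\Gamma\big)(q)=0\qquad(n,q\neq0).$$
The matrices $\widehat\Gamma(n)$ span the traceless symmetric matrices. Hence the Fourier transform of $\operatorname{dev}(\Theta\Gamma_0)$ is supported at the origin. This function is then both a polynomial and a polynomial divided by $|h|^5$, so it vanishes:
$$\operatorname{dev}\big(\Theta(h)(3hh^T-|h|^2I)\big)=0.\tag{A.5}$$

*Case $m\geq2$ even.* Now $\Theta$ is symmetric, and (A.5) says that its anticommutator with $3hh^T-|h|^2I$ is scalar. The latter matrix has eigenvalues $|h|^2(2,-1,-1)$, no two of which sum to zero. So $\Theta$ is a multiple of its inverse:
$$\Theta=f(h)(3hh^T-2|h|^2I),$$
with $f$ homogeneous of degree $m-2$. The divergence condition reads $(3m+2)fh=2|h|^2\nabla f$. Taking the dot product with $h$ gives $(m+6)f=0$, so $\Theta=0$.

*Case $m$ odd.* Now $\Theta=[w]_\times$ with $\nabla\times w=0$, and (A.5) gives $w\times h=0$. Thus $w$ is the gradient of a radial function, so $w=f|h|^{m-1}h$ with $f$ independent of $h$. Harmonicity forces $f=0$ or $m=1$. If $m=1$, then $\Theta=f(c)[h]_\times$, and the equation $\nabla_c\cdot\nabla_h\Lambda=0$ gives $\nabla f=0$.

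By the choice of basis, the combination is trivial in every case. This proves the claim.

It follows that the vectors $\big(2\operatorname{Re}\int f\omega_{\Theta_i}\big)_i$ span the whole coordinate space, as $f\in C_c^\infty(U';\mathbb C)$ and the triple vary. Choose triples and functions $f$ that give a basis. They still give a basis after a small perturbation of the triples.

### A.3 The quartic term

Let $A(x)=\sum_q|b_q(x)|^2\widehat\Gamma(q)$. For a smooth field $E$, (A.1) gives, in $L^2$,
$$b\,\mathcal G_0bE=\Big(A+\sum_{p\ne0}A_pe^{i\lambda p\cdot x}\Big)E+o(1),$$
with finitely many smooth matrices $A_p$. Insert this into
$$T^{(4)}_{b,0}(E,E')=\int(b\,\mathcal G_0bE)\cdot\mathcal G_0(b\,\mathcal G_0bE').$$
In the limit, the oscillating terms give a multiplication operator. It annihilates $[h]_\times$, which vanishes on the diagonal. Hence
$$T^{(4)}_{b,0}\big[[h]_\times\big]\to\mathcal X(A):=\iint[h]_\times:\big(A(x)\Gamma_0(h)A(y)\big)\,dx\,dy .\tag{A.6}$$

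The Fourier transform of $h_j\Gamma_0$ is $i\partial_j\widehat\Gamma$. Since $A$ is symmetric, Parseval's formula yields
$$\mathcal X(A)=\frac{-2i}{(2\pi)^3}\int\det\big(\overline{\widehat A}\xi,\widehat A\xi,\xi\big)\frac{d\xi}{|\xi|^4}.$$

Take a real $\zeta_0\in C_c^\infty(U')\setminus\{0\}$, put $v_\pm=e_1\pm ie_2$, and let
$$A_\pm=\partial_3^{L+1}\operatorname{Re}\big(\zeta_0e^{i\mu x_3}(v_\pm e_3^T+e_3v_\pm^T)\big).$$
These fields are symmetric, traceless and orthogonal to $\mathcal P$. For large $\mu$ their Fourier transforms concentrate at $\mu e_3$ and $-\mu e_3$. Since $\det(\overline{v_\pm},v_\pm,e_3)=\pm2i$, we get $\pm\mathcal X(A_\pm)>0$. Fix such a $\mu$ and normalize so that $\mathcal X(A_\pm)=\pm1$.

### A.4 Choice of the amplitudes

For each triple from A.2, let $b_{q_1}=b_{q_2}\in C_c^\infty(U')$ equal one on the support of its function $f$. Let $b_{q_3}$ be a real multiple of $f$. Choose these multiples, linearly in $t_3$, so that the limit in (A.4) is $t_3[\Lambda_i]$.

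Choose $u_0\in C_c^\infty(U';\mathcal Y^*)$, linearly in $t_2$, with $\int p\,u_0[H]=t_2[pH]$. Identify a traceless symmetric matrix $A$ with the element of $\mathcal Y^*$ that sends $3h\cdot Zh$ to $Z:A$ and vanishes in higher degrees. Under this identification, the degree two component of $s(q)$ is $\widehat\Gamma(q)$. With $t_4^\pm=\max(\pm t_4,0)$ and a large constant $R$, put
$$u=u_0+R\Big(\sqrt{t_4^+}\,A_++\sqrt{t_4^-}\,A_-\Big).$$

Subtract from $u$ the sum of $|b_q|^2s(q)$ over the frequencies of the triples and their negatives. Using a fixed linear right inverse, write the difference as $\sum_jl_j(x)s(q^j)$ with $l_j\in C_c^\infty(U')$. Take a real $\zeta\in C_c^\infty(U)$ equal to one on $U'$, and set
$$b_{\pm q^j}=\zeta\sqrt{(R'w_j+l_j)/2},$$
where $R'$ is so large that the radicands are always positive. By (A.3),
$$\sum_{q\in\mathcal K}|b_q|^2s(q)=u .$$

The limit in (A.2) is then $t_2[pH]$, and the limit in (A.6) is $R^2t_4+O(R)$. Let $N_2$ and $N_3$ multiply the components by the powers of $\lambda$ in (A.2) and (A.4), and let $N_4=R^{-2}$. The component quadratic in $h$ has $m=0$, so $N_2$ fixes it. Taking $R$ large and then $\lambda$ large gives the required inequalities.

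Finally, the moments of $b$ against $\mathcal W$ are $O(\lambda^{-\infty})$. Removing them with fixed dual functions changes every quantity above by $O(\lambda^{-\infty})$. The construction is continuous in $(t_2,t_3,t_4)$. ∎

## Appendix B. Proof of Lemma 2.6

We first exhibit one shape, following Kirkwood's two-group mechanism [11]. A prolate spheroid with axis $u$ has $\mathbf g=0$ and $\mathbf M=\alpha I+\alpha'uu^T$ with $\alpha'\ne0$ [12].

Take two congruent prolate spheroids whose centers differ by a long vector $h_0$. Let their axes $u_1,u_2$ be perpendicular to $h_0$ and make an angle $\pi/4$. Expanding in their interaction gives, for their union,
$$\operatorname{tr}\mathbf g=2[h_0]_\times:\big(\mathbf M_1\Gamma_0(h_0)\mathbf M_2\big)+O(|h_0|^{-3})
=\frac{\alpha'^2(u_1\cdot u_2)\det(h_0,u_1,u_2)}{2\pi|h_0|^3}+O(|h_0|^{-3}).$$
The first term has exact order $|h_0|^{-2}$, so the trace is nonzero for large $|h_0|$.

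The operators $T_{B,0}$ are uniformly bounded. By the resolvent identity they depend strongly continuously on $1_B\in L^1$, for $B$ in a fixed bounded set. Joining the spheroids by a thin tube and smoothing therefore gives an embedded ball with $\operatorname{tr}\mathbf g\ne0$.

Near a given embedding, extend the embeddings $\Phi$ to diffeomorphisms of $\mathbb R^3$ that depend affinely on $\Phi$ and equal the identity outside a compact set. Pulling back the transmission problem gives a coercive problem whose coefficients are analytic in $\Phi\in C^1$. Thus $\operatorname{tr}\mathbf g$ is real analytic in $\Phi$.

The orientation-preserving embeddings form a connected open subset of $C^1(\overline{\mathbb B}_1;\mathbb R^3)$; see [10] for this fact and for the extension. An analytic function on this set that is not identically zero has a closed, nowhere dense zero set. ∎
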